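\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mainresult}{Main Result}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\psihat}{\widehat{\psi}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Tag}{\mathsf{tag}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sign}{\mathrm{sign}}

\title{A Superposed Splitting Approach to Fingerprinting:\\ Optimal Length and Linear-Time Tracing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-adaptive group testing in which the defectives themselves choose the outcomes, subject only to the marking assumption. Designs that still expose one of them are known as collusion-secure fingerprinting codes. For $n$ users, $k$ colluders and error probability $\delta$, we construct binary codes of the optimal length $m=O(k^2\log\frac n\delta)$ that are encoded and traced in expected time $O(m)$. Thus, finding a colluder costs no more than scoring a single user in Tardos' code. The codes tolerate adversarial errors in any fixed fraction $\beta<\frac12$ of the coordinates, and for $k\le n^{1-\Omega(1)}$ no code of any length can be traced asymptotically faster. Without errors, a variant traces a coalition of unknown size $s\le k$ in expected time $O(s^2\log\frac n\delta)$. As in the fast binary splitting method of Price and Scarlett, users are hashed into $O(k)$ cells at each of many levels. We superpose all levels within each test, so that the coalition cannot treat them differently.
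\end{abstract}

\section{Introduction}

A central aim in sparse recovery is to use as few measurements as possible, and to decode them in about the time needed to read them. For noiseless non-adaptive group testing, this was achieved by Price and Scarlett \cite{PS20} and by Cheraghchi and Nakos \cite{CN20}. Price and Scarlett closed by asking for a variant that survives unreliable outcomes, and later works have treated random noise \cite{PST23,GW23,LM24}.

In this paper, we take unreliability much further. The defectives see which tests they are in, and they may report any outcome for a test that contains some but not all of them. This is the fingerprinting problem of Boneh and Shaw \cite{BS98}, which underlies constructions in traitor tracing \cite{BN08} and lower bounds in differential privacy and adaptive data analysis \cite{BUV14,SU15}. Tardos \cite{Tar08} showed in 2003 that the right number of tests is of order $k^2\log\frac n\delta$. His decoder scores all $n$ users, and to our knowledge every published decoder for codes of this length takes time $n^{\Omega(1)}$ when $k$ is large.

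We show that the optimal length is compatible with expected tracing time \emph{linear in the length}. We first define the problem, and then discuss earlier work and our results.

\subsection{Problem Setup}

There are $n$ users, indexed by $[n]=\{1,\dots,n\}$. A fingerprinting code of length $m$ draws a secret random key, which determines a codeword in $\{\pm1\}^m$ for each user. Coordinate $i$ can be regarded as a test containing the users whose $i$-th symbol is $+1$.

A coalition $S\subseteq[n]$ with $1\le|S|\le k$ is fixed independently of the key. Its \emph{view} at coordinate $i$ is the vector $x_i\in\{\pm1\}^S$ of its members' symbols. A view is \emph{unanimous} if all its entries agree. An \emph{attack} is any randomized map from $(x_1,\dots,x_m)$ to a word $y\in\{\pm1\}^m$, with no limit on its computation. It is \emph{$\beta$-admissible} if there are always at most $\beta m$ unanimous coordinates at which $y_i$ differs from the common symbol. The usual marking assumption is the case $\beta=0$, and noiseless group testing is the particular attack $y_i=\max_{u\in S}x_{i,u}$.

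The \emph{tracer} has random access to $y$ and to the key, and may toss coins. It must output a member of $S$ with probability at least $1-\delta$. One cannot ask for more members, since the attack may copy a single codeword. We write
\[
\lambda=\lceil\log_2(n/\delta)\rceil
\]
and use a word-RAM with $\Theta(\lambda)$-bit words. As in \cite{PS20}, integer and finite field arithmetic on words has unit cost, and so does fetching one symbol of $y$.

\subsection{Related Work}

Table \ref{tbl} lists the closest results. The relevant literature falls into three groups.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Reference}&\textbf{Length $m$}&\textbf{Tracing time}\\ \hline\hline
Tardos \cite{Tar08}&$O(k^2\log\frac n\delta)$&$O(nm)$\\ \hline
Laarhoven \cite{Laa19}&$O(k^2\log\frac n\delta)$&$\widetilde O(n^{\rho}m)$, with $\rho\to1$ as $k\to\infty$\\ \hline
Barg \emph{et al.}~\cite{BBK03}&$O_k(\log n)$, exponential in $k$&$\mathrm{poly}(m)$\\ \hline
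\textbf{This paper}&$O(k^2\log\frac n\delta)$&$O(m)$ expected\\ \hline
\end{tabular}
\caption{Binary fingerprinting codes for $n$ users, $k$ colluders and error probability $\delta$.}\label{tbl}
\end{table}

\begin{itemize}
\item \textbf{Short codes.} The length in \cite{BS98} is quartic in $k$, and Tardos \cite{Tar08} gave matching quadratic upper and lower bounds. The same length suffices for small $\beta>0$ \cite{BUV14}, and indeed for every fixed $\beta<\frac12$ \cite{SU15}. These tracers examine every user.
\item \textbf{Faster tracing.} List decoding gives tracing time polynomial in the length \cite{SSW01,BBK03}, but the resulting codes are non-binary or far longer than optimal. Laarhoven \cite{Laa19} keeps Tardos' code and applies nearest neighbor search. This needs $\Omega(n)$ storage, and the gain vanishes as $k$ grows.
\item \textbf{Fast group testing.} With $O(k\log n)$ tests, the decoding time was reduced from $O(k^2\log k\log n)$ \cite{Bon21} to $O(k\log n)$ \cite{PS20,CN20}. Later papers improved the constant \cite{WGG24} and allowed noise \cite{PST23,GW23,LM24}. They rely on each outcome being an OR, possibly corrupted at random. The connection with fingerprinting is discussed in \cite{MF11,Laa19}.
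\end{itemize}

\subsection{Summary of Results}

Fast splitting hashes the population into $O(k)$ cells at each level, gives each level its own tests, and follows a defective from one level to the next. A coalition can upset this plan. With so few cells, its members collide in a pattern that reveals the level of a test, and it can then let a different member determine the outcomes at each level. Using $k^2$ or more cells avoids collisions. However, a colluder may have correlation only about $1/k$ with $y$, so inspecting a cell takes about $k^2$ coordinates, and merely finding an occupied cell then takes about $k^3$ steps.

We keep $O(k)$ cells per level, and instead make every test a threshold of a \emph{weighted sum over all levels}. Each colluder then has a single number, its \emph{influence}, that governs every level at which it is alone in its cell. The influences add up to at least a constant, whatever the attack. A random search over cells and accuracies finds an influential colluder in linear time. The formal version of the following statement is Theorem \ref{thm:main}.

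\begin{mainresult}
\emph{(Linear-Time Tracing -- Informal Version)} For every fixed $\beta<\frac12$ and all $n$, $k$ and $\delta$, there is a binary fingerprinting code of length $m=O(k^2\log\frac n\delta)$ that withstands $\beta$-admissible attacks, and is encoded and traced in expected time $O(m)$.
\end{mainresult}

Our second result determines the cost of tracing for each actual coalition size; see Theorems \ref{thm:size} and \ref{thm:lower}.

\begin{mainresult}
\emph{(Optimal Time for Every Coalition Size -- Informal Version)} For $\beta=0$, a single code of length $O(k^2\log\frac n\delta)$ traces every coalition of size $s\le k$ in expected time $O(s^2\log\frac n\delta)$. For $3\le s\le n^{1-\Omega(1)}$, this is optimal among codes of all lengths.
\end{mainresult}

\section{Superposed Splitting Algorithm}

Throughout this section, $\beta\in[0,\frac12)$ is fixed, $2\le k\le n$, and $m=Ck^2\lambda$. The constant $C$ is chosen after the other constants of the code, and the notation $\Omega(C)$ hides factors that do not depend on $C$.

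On every key and input, the tracer below takes $O((k\lambda)^{c_0})$ steps, where the integer $c_0$ does not depend on any of our choices of constants. Put $c=4c_0$, and call a probability \emph{negligible} if it is $O(2^{-c\lambda})$. Since $k\lambda\le4^\lambda$, such a probability is both $O(\delta)$ and $O((k\lambda)^{-2c_0})$. We also set
\begin{gather*}
T=\frac4{1-2\beta},\qquad C_1=1+\sum_{r\ge1}r^{23}4^{1-r},\qquad C_2=2\max\{C_1,(10c_0)^3\},\\
\eta=\frac1{4T\sqrt{C_2k}},\qquad b=\frac2\eta,\qquad\gamma_j=\frac{4^j}{3T^2C_2k}\quad(j\ge0).
\end{gather*}

We use Spielman's codes \cite{Spi96}. For an absolute constant $\epsilon_0\in(0,\frac12)$ and every $\ell$, they give a map $\Enc$ from $\ell$ bits to $\Theta(\ell)$ symbols in $\{\pm1\}$. After polynomial-time preprocessing, encoding takes time $O(\ell)$, and so does decoding from a fraction $\epsilon_0$ of errors. On other inputs we stop the decoder after the same time and let it return an arbitrary string.

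\subsection{Description of the Algorithm}\label{sec:desc}

\paragraph{Labels.} Draw $2c\lambda$ independent hash functions $f_i:[n]\to[2k]$, each with collision probability at most $\frac1{2k}$. Draw as many tables $A_i$, each holding $2k$ independent uniform strings of $2c\lambda$ bits. Let
\[
\Tag(u)=\bigoplus_iA_i[f_i(u)].
\]
The \emph{label} of user $u$ is $(u,\Tag(u))$. Whether a string is a label can be checked in a fixed number $O(\lambda)$ of steps.

\paragraph{Levels and types.} A \emph{level} consists of a weight $\sigma>0$, a hash function $h$ from users to a set of \emph{cells}, and a message $M(u)\in\{\pm1\}^B$ for each user. Different levels have disjoint sets of cells. A \emph{type} $\tau$ is a list of levels with a common message length $B$ and total weight at most one. It comes with a probability $\pi_\tau$. Given the levels, each coordinate of the code is generated independently as follows:
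\begin{itemize}
\item Draw a type $\tau$ with probability $\pi_\tau$, and an offset $\theta$ uniform on $[-T,T]$.
\item For each cell $a$ of each level of $\tau$, independently draw a uniform \emph{position} $t_a\in[B]$ and an \emph{increment} $g_a$ with density $\phi(g)=\frac{15}{16}(1-g^2)^2$ on $[-1,1]$.
\item Give user $u$ the symbol
\begin{equation}\label{eq:symbol}
X_u=\sign\Big(\theta+\sum_{(\sigma,h,M)\in\tau}\sigma\,M(u)_{t_{h(u)}}\,g_{h(u)}\Big).
\end{equation}
\end{itemize}
The key records all these choices, together with the list of coordinates of each type.

\paragraph{Reading a cell.} Let $\psi(g)=-\phi'(g)/\phi(g)=4g/(1-g^2)$ and $\psihat(g)=\psi(g)\one\{|g|\le1-\eta\}$. Both functions are odd, and for $g\sim\phi$ a direct calculation gives
\begin{equation}\label{eq:psi}
|\psihat|\le b,\qquad\EE[\psihat^2]\le\EE[\psi^2]=10,\qquad\EE|\psi-\psihat|=2\phi(1-\eta)\le8\eta^2.
\end{equation}
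For a type $\tau$, one of its cells $a$, and a position $t$, define
\[
Y_\tau(a,t)=\frac1{N_\tau}\sum_{i\text{ of type }\tau:\ t_{i,a}=t}y_i\,\psihat(g_{i,a}),\qquad N_\tau=\frac{m\pi_\tau}B,
\]
where the subscript $i$ indicates the choices made at coordinate $i$. To \emph{read} $a$ in type $\tau$ is to scan the coordinates of that type, compute these $B$ numbers, and run Spielman's decoder on their signs.

\paragraph{The search types.} Let $J=\lceil\log_4k\rceil$. There are $J+1$ \emph{search types} $j=0,\dots,J$, with probabilities proportional to $8^{-j}$ and adding up to $\frac12$. They all have the \emph{same} levels $r=1,\dots,R$, so they are secret samples of different sizes from one distribution. Level $r$ has weight $\frac1{2r^3}$ and its own $k$-wise independent hash function $h_r$ into $K$ cells \cite{WC81}. At every level, $M(u)$ consists of $\lceil\log_2\lambda\rceil$ \emph{pilot} symbols equal to $+1$, followed by the encoding of the label of $u$. Thus $B=\Theta(\lambda)$. The pilots are ignored when reading.

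The main case is $k\ge\lambda^{1/8}$. Here $R=c\lambda$, and $K$ is the power of two in $[4k,8k)$. The tracer repeats the following \emph{round}, with fresh coins each time:
\begin{itemize}
\item For each level $r$, each of its cells $a$, and each $j\in\{0,\dots,J\}$, read $a$ in type $j$ independently with probability
\[
p_{r,j}=\min\Big\{1,\frac{6^j}{kr^2}\Big\}.
\]
\item As soon as a reading returns a label, output that user and halt.
\end{itemize}
The rounds are abandoned after $C'm\lambda$ steps, for a large constant $C'$.

When $k\ge\lambda^{51}$, this is the entire tracer. Two supplements handle smaller $k$. For $k<\lambda^{1/8}$, the rounds are replaced by a simpler \emph{screening} step, with other values of $K$ and $R$ (Appendix \ref{app:screen}). For $k<\lambda^{51}$, a polynomial-time \emph{backup} is run if no label has been found (Appendix \ref{app:backup}). The types used by the backup take up the remaining probability $\frac12$.

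\paragraph{Comparisons with existing methods.} From \cite{PS20,CN20} we take the use of many levels with $O(k)$ cells each, where collisions are common but long runs of them are rare. Decoding an identity from a cell with one occupant is standard in group testing \cite{Cai17,Lee19}. Hiding the role of each coordinate goes back to \cite{BS98,Lip94}, and the multi-scale sampling in a round is in the spirit of Levin \cite{Lev87}. Tags use the unique-neighbor idea of Siegel \cite{Sie04}. Lemma \ref{lem:total} below belongs to the family of integration-by-parts arguments in \cite{Tar08,DSSUV15,CWZ23}. To our knowledge, the superposition \eqref{eq:symbol} is new to fingerprinting. Two of its features are important: the weights are summable, and each cell chooses its own position, so that crowded cells reveal nothing about the positions used by the others.

\subsection{Algorithmic Guarantees}

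\begin{theorem}\label{thm:main}
\emph{(Linear-Time Tracing)} Fix $\beta\in[0,\frac12)$. For all $2\le k\le n$ and $\delta\in(0,\frac12)$, there is a binary fingerprinting code of length $m=\Theta(k^2\lambda)$ such that the following hold for every coalition $S$ of size at most $k$ and every $\beta$-admissible attack:
\begin{itemize}
\item The tracer outputs a member of $S$ with probability at least $1-\delta$.
\item Its running time has mean $O(m)$ and second moment $O(m^2)$.
\item Its running time never exceeds $O(m\lambda)+\lambda^{O(1)}$.
\end{itemize}
Each codeword can be computed from the key in expected time $O(m)$. The key occupies $O((k^3+k\lambda)m)$ words and is generated in time $\mathrm{poly}(k,\lambda)$.
\end{theorem}

The linear bound is on the expected time. For constant $\delta$, Markov's inequality turns it into a worst-case bound. The key is longer than a codeword, and the tracer typically inspects only a small part of it. The implied constants depend only on $\beta$, but they are very large, and we do not claim that the scheme is practical as it stands.

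\subsection{Analysis}

Fix $S$, and condition on the coins of the attack, so that $y$ is a function of the views. We treat offsets and increments as real numbers, and deal with rounding in Section \ref{sec:wrap}.

\subsubsection{Total influence}

In this subsection and the next, we condition on all hash functions and tag tables. The coordinates are then i.i.d. Let $X=(X_u)_{u\in S}$ denote a view, and let $P$ be its distribution.

Suppose that $u$ is the only colluder in a cell $a$. Its \emph{signed increment} is $G_u=M(u)_{t_a}g_a$. Since $\phi$ is even, $G_u$ has density $\phi$ and is independent of $t_a$. Moreover, the view depends on $(t_a,g_a)$ only through $G_u$.

Call a set $\Fc$ of types \emph{separating} if its total probability is at least $\frac14$, and in each type of $\Fc$ each $u\in S$ has a \emph{designated} cell in which it is the only colluder, subject to two conditions:
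\begin{itemize}
\item The weight $\sigma_u$ of the level of this cell is the same throughout $\Fc$, and $\sum_{u\in S}1/\sigma_u\le C_2k$.
\item The joint distribution of $X$ and $(G_u)_{u\in S}$ is the same in every type of $\Fc$.
\end{itemize}
Write $\EE_\Fc$ for expectation under this common distribution, and $Q$ for the corresponding distribution of $X$. Then $Q\le4P$. We define the \emph{influence} $W_u$ by
\[
d_u(x)=\frac1{\sigma_u}\EE_\Fc\big[\psihat(G_u)\one\{X=x\}\big],\qquad W_u=\frac1m\sum_{i=1}^my_i\frac{d_u(x_i)}{P(x_i)}.
\]
Influences depend on the attack and may be negative.

\begin{lemma}\label{lem:total}
\emph{(Total Influence)} If $\Fc$ is separating, then $\sum_{u\in S}W_u\ge T^{-2}$ except with negligible probability.
\end{lemma}
\begin{proof}
Let $\chi(x)$ be the common symbol of $x$ if $x$ is unanimous, and $0$ otherwise. In a type of $\Fc$ we have $X_u=\sign(\theta+\sigma_uG_u+Z_u)$, where the $G_u$ are i.i.d.\ and independent of $\theta$ and $(Z_u)_{u\in S}$. Adding $s/\sigma_u$ to every $G_u$ therefore has the same effect as adding $s$ to $\theta$. When $|\theta|>1$, the view is unanimous with the sign of $\theta$. Hence, for $|s|<T-1$,
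\[
\int\PP_\Fc[X=x\mid G=g]\prod_{u\in S}\phi\Big(g_u-\frac s{\sigma_u}\Big)\,dg=Q(x)+\frac s{2T}\chi(x),
\]
where the conditional probability is defined for all real $g$ by the formula for $X_u$. Extended by zero, $\phi$ is continuously differentiable with compact support. Differentiating at $s=0$ gives
\[
\sum_{u\in S}\frac1{\sigma_u}\EE_\Fc\big[\psi(G_u)\one\{X=x\}\big]=\frac{\chi(x)}{2T}.
\]
Define $e(x)$ by $\sum_ud_u(x)=\frac{\chi(x)}{2T}+P(x)e(x)$. The last display and \eqref{eq:psi} imply
\[
\sum_xP(x)|e(x)|\le C_2k\cdot8\eta^2=\frac1{2T^2}.
\]
By symmetry, the two unanimous views have the same probability $p_0$ under $P$, and $\frac{T-1}{2T}\le p_0\le\frac12$. Also $|\sum_ud_u(x)|\le C_2kb\,Q(x)\le4C_2kb\,P(x)$. It follows that $|e(x)|=O(k^{3/2})$. By a Chernoff bound, $\frac1m\sum_i|e(x_i)|\le T^{-2}$ except with probability $e^{-\Omega(m/k^{3/2})}$.

By Hoeffding's inequality, at least $(1-\frac2T)m$ views are unanimous, except with probability $e^{-2m/T^2}$. Admissibility then gives $\sum_iy_i\chi(x_i)\ge(1-\frac2T-2\beta)m=\frac{2m}T$. Both exceptional probabilities are negligible for large $C$, and outside them
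\[
\sum_uW_u\ge\frac1{2Tp_0}\cdot\frac2T-\frac1{T^2}\ge\frac1{T^2}.\qedhere
\]
\end{proof}

\subsubsection{Reading a cell}

For $\tau\in\Fc$, put $\mu_\tau(a,t)=\sigma_uW_uM(u)_t$ if $a$ is the designated cell of $u$, and $\mu_\tau(a,t)=0$ if $a$ contains no colluder. The next lemma shows that $Y$ is close to $\mu$, although each $y_i$ may depend on all the views.

\begin{lemma}\label{lem:conc}
\emph{(Concentration under Arbitrary Attacks)} Let $\Fc$ be separating, and let $\Ac$ be a fixed set of triples $(\tau,a,t)$ for which $\mu_\tau(a,t)$ is defined. Suppose that each type occurs in $\Ac$ with only one cell, and that these types have a common value $N_\tau=N$. For $\gamma>0$, put $\Lambda=N\min\{\frac{\gamma^2}{40},\frac\gamma{4b}\}$. Then, for any fixed choice of signs,
\begin{equation}\label{eq:conc}
\PP\Big[\sum_{(\tau,a,t)\in\Ac}\pm\big(Y_\tau(a,t)-\mu_\tau(a,t)\big)\ge\gamma|\Ac|\Big]\le e^{-\Lambda|\Ac|}.
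\end{equation}
Consequently, for any $\epsilon>0$, the probability that more than $\epsilon|\Ac|$ triples have $|Y-\mu|\ge\gamma$ is at most $(3e^{-\epsilon\Lambda})^{|\Ac|}$.
\end{lemma}
\begin{proof}
For a single coordinate, let
\[
F=\sum_{(\tau,a,t)\in\Ac}\pm\one\{\text{the type is }\tau,\ t_a=t\}\,\psihat(g_a).
\]
The indicated events are disjoint, so $|F|\le b$ and $\EE[F^2]\le10|\Ac|N/m$. Writing $F_i$ for the value at coordinate $i$, we have $\sum_iy_iF_i=N\sum_\Ac\pm Y$.

If $a$ is the designated cell of $u$, then $\psihat(g_a)=M(u)_{t_a}\psihat(G_u)$, and given the type, $t_a$ is independent of $(G_u,X)$. Hence
\[
\EE\big[\one\{\text{the type is }\tau,\ t_a=t\}\,\psihat(g_a)\,\one\{X=x\}\big]=\frac NmM(u)_t\,\sigma_ud_u(x).
\]
If $a$ contains no colluder, this expectation is zero. Therefore $\sum_iy_i\EE[F_i\mid x_i]=N\sum_\Ac\pm\mu$, and the sum in \eqref{eq:conc} equals $\frac1N\sum_iy_i\xi_i$, where $\xi_i=F_i-\EE[F_i\mid x_i]$.

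Given all the views, $y$ is fixed, and the $\xi_i$ are independent, centered, and bounded by $2b$. For $0<\zeta\le\frac1{2b}$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
\[
\EE\big[e^{\zeta\sum_iy_i\xi_i}\big]\le\EE\prod_i\big(1+\zeta^2\EE[\xi_i^2\mid x_i]\big)\le\big(1+\zeta^2\EE[F^2]\big)^m\le e^{10\zeta^2N|\Ac|}.
\]
The middle step uses the independence of the views, which is possible because $y$ no longer appears. Markov's inequality with $\zeta=\min\{\frac\gamma{20},\frac1{2b}\}$ proves \eqref{eq:conc}. The last claim follows by a union bound over the $3^{|\Ac|}$ signed subsets of $\Ac$.
\end{proof}

\begin{lemma}\label{lem:read}
\emph{(Cost and Reliability of Reading)} Suppose that the search types are separating. Except with negligible probability, the following hold for all $j\le J$:
\begin{itemize}
\item Reading a cell in type $j$ and checking the result takes time $O(8^{-j}m)$.
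\item For each $u\in S$ with $\sigma_uW_u\ge\gamma_j$, reading its designated cell in type $j$ returns its label.
\end{itemize}
\end{lemma}
\begin{proof}
Since $2^J\le2\sqrt k$, we have $m\pi_j=\Theta(8^{-j}m)=\Omega(C\lambda)$. By a Chernoff bound, type $j$ has at most $2m\pi_j$ coordinates for all $j$, except with negligible probability. Decoding and checking add $O(\lambda)$ steps, which proves the first claim.

Next, $N_j=\Omega(Ck^28^{-j})$, so
\[
N_j\gamma_j^2=\Omega(C2^j),\qquad N_j\gamma_j/b=\Omega(C\sqrt k\,2^{-j})=\Omega(C).
\]
Apply Lemma \ref{lem:conc} to the $\Theta(\lambda)$ non-pilot positions of the designated cell of $u$, with $\gamma=\gamma_j/2$ and $\epsilon=\epsilon_0$. Then $\Lambda=\Omega(C)$. Except with probability $e^{-\Omega(C\lambda)}$, at most a fraction $\epsilon_0$ of these positions have $|Y-\mu|\ge\gamma_j/2$. If $\sigma_uW_u\ge\gamma_j$, all the other positions have the correct sign, and decoding succeeds. A union bound over $u$ and $j$ completes the proof.
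\end{proof}

\subsubsection{Depth of isolation}

We now turn to the main case $k\ge\lambda^{1/8}$. Let $r_u$ be the first level at which $u$ shares its cell with no other colluder, with $r_u=\infty$ if there is none.

\begin{lemma}\label{lem:depth}
\emph{(Most Colluders Are Isolated Early)} We have $\sum_{u\in S}r_u^{23}\le C_1k$, except with probability $k4^{-R}+O(\exp(-k^{1/50}))$.
\end{lemma}
\begin{proof}
Since $K\ge4k$, we have $\PP[r_u>r]\le4^{-r}$ for $r\le R$. Put $R'=\min\{R,\lceil k^{1/50}\rceil\}$. All $r_u$ are at most $R'$, except with probability $k4^{-R'}$.

The sum $\sum_u\min\{r_u,R'\}^{23}$ has mean at most $(C_1-1)k$. It is a function of the independent vectors $(h_1(u),\dots,h_{R'}(u))$, $u\in S$. Changing one vector affects the isolation of at most two other colluders per level, so it changes the sum by at most $3(R')^{24}$. By McDiarmid's inequality, the sum exceeds its mean by $k$ with probability at most $\exp(-\frac29k(R')^{-48})=\exp(-\Omega(k^{1/25}))$.
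\end{proof}

On this event, designate for each $u$ its cell at level $r_u$. Then $\sum_u1/\sigma_u=2\sum_ur_u^3\le C_2k$. The search types have identical levels, so they are separating.

\subsubsection{Analysis of a round}

The coalition may spread its influence evenly, concentrate it on a few members, or give it to members that are isolated only at levels of small weight. The sampling probabilities $p_{r,j}$ cover all of these choices at once.

\begin{lemma}\label{lem:round}
\emph{(One Round)} Fix a key and a word $y$ for which the conclusions of Lemmas \ref{lem:total}, \ref{lem:read} and \ref{lem:depth} hold. The cost of a full round has mean $O(m)$ and second moment $O(m^2)$, and with probability $\Omega(1)$ one of its readings returns the label of a colluder.
\end{lemma}
\begin{proof}
The coin tosses cost $O(KRJ)=O(k\lambda\log k)=O(m)$. The readings contribute independent terms, each of size $O(m)$, with total mean at most
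\[
\sum_{r\ge1}\sum_{j\ge0}K\cdot\frac{6^j}{kr^2}\cdot O(8^{-j}m)=O(m).
\]
This proves both moment bounds.

Put $z_u=\sigma_uW_u/\gamma_0$, and call $u$ \emph{strong} if $z_u\ge r_u^{20}$. By Lemma \ref{lem:total},
\[
\sum_{u\in S}r_u^3z_u=\frac1{2\gamma_0}\sum_{u\in S}W_u\ge\frac32C_2k\ge3C_1k.
\]
Colluders that are not strong contribute at most $\sum_ur_u^{23}\le C_1k$. Hence
\begin{equation}\label{eq:strong}
\sum_{u\text{ strong}}r_u^3z_u\ge k.
\end{equation}
For strong $u$, let $j_u=\min\{J,\lfloor\log_4z_u\rfloor\}$. Then $\sigma_uW_u\ge\gamma_{j_u}$, so reading its designated cell in type $j_u$ returns its label. These readings are made independently, with probabilities $q_u=p_{r_u,j_u}$. The success probability is thus at least $1-\exp(-\sum_uq_u)$, and it remains to show that $\sum_uq_u=\Omega(1)$. We use $6\ge4^{5/4}$.
\begin{itemize}
\item Suppose that some strong $u$ has $j_u=J$. Since $6^J\ge k^{5/4}$ and $r_u^2\le(C_1k)^{1/4}$, we get $q_u\ge C_1^{-1/4}$.
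\item Otherwise, every strong $u$ has $6^{j_u}\ge(z_u/4)^{5/4}\ge z_ur_u^5/6$. Thus $q_u\ge\min\{1,\frac{r_u^3z_u}{6k}\}$, and \eqref{eq:strong} gives $\sum_uq_u\ge\frac16$.\qedhere
\end{itemize}
\end{proof}

\subsubsection{False accusations and small coalitions}

We have made no claim about cells that hold several colluders. Reading them may return anything, and the tags make this harmless.

\begin{lemma}\label{lem:sound}
\emph{(No False Accusations)} Under any attack, admissible or not, the tracer outputs a user outside $S$ with negligible probability.
\end{lemma}
\begin{proof}
Except with probability $n2^{-2c\lambda}$, each $v\notin S$ has an index $i$ with $f_i(v)\notin f_i(S)$. Fix such hash functions. Then $\Tag(v)$ is uniform and independent of the tags of $S$.

Consider the $O((k\lambda)^{c_0})$ strings that the tracer would check if every check failed. This list depends on the tables $A_i$ only through $y$, and hence only through the tags of $S$. So each string in it is the label of a user outside $S$ with probability at most $2^{-2c\lambda}$. A union bound finishes the proof.
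\end{proof}

The two supplements have the following guarantees, proved in the appendix.

\begin{lemma}\label{lem:screen}
\emph{(Screening)} For $k<\lambda^{1/8}$, screening finds the label of a colluder with probability $1-O((k\lambda)^{-2c_0})$. Its running time has second moment $O(m^2)$.
\end{lemma}

\begin{lemma}\label{lem:backup}
\emph{(Backup)} The backup runs in time polynomial in $k\lambda$, with an absolute exponent. Except with negligible probability, it finds the label of a colluder.
\end{lemma}

\subsubsection{Error probability, tracing time, encoding time, and storage}\label{sec:wrap}

We can now prove Theorem \ref{thm:main}.
\begin{itemize}
\item \emph{Success of the rounds.} Let $k\ge\lambda^{1/8}$. The hypotheses of Lemma \ref{lem:round} fail with probability $O(2^{-c\lambda}+\exp(-k^{1/50}))$. This is $O((k\lambda)^{-2c_0})$, and it is negligible if $k\ge\lambda^{51}$. When they hold, a sufficiently large number $\Theta(\lambda)$ of rounds all fail with negligible probability. The total cost of these rounds is a sum of independent terms of size $O(m)$, with mean $O(m\lambda)$. For large $C'$, a Chernoff bound shows that they finish within $C'm\lambda$ steps, except with negligible probability.

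\item \emph{Error probability.} The label of a colluder is found except with negligible probability: by the rounds if $k\ge\lambda^{51}$, and by Lemma \ref{lem:backup} otherwise. Together with Lemma \ref{lem:sound}, this gives error probability $O(\delta)$. Dividing $\delta$ by a constant yields the stated bound.

\item \emph{Tracing time.} Under the hypotheses of Lemma \ref{lem:round}, round $\rho$ is reached with probability $e^{-\Omega(\rho-1)}$, independently of its own full cost. By the triangle inequality in $L^2$, the total cost has second moment $O(m^2)$. Lemma \ref{lem:screen} gives the same bound for $k<\lambda^{1/8}$. The remaining events, including every run of the backup, have probability $O((k\lambda)^{-2c_0})$ and contribute $O(1)$ to the second moment. The mean is therefore $O(m)$. In the worst case the rounds cost $O(m\lambda)$, and the supplements are used only if $k<\lambda^{51}$, where they cost $\lambda^{O(1)}$.

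\item \emph{Encoding time.} The hash values and messages of one user take time $O(k\lambda)$. In a search type, evaluate \eqref{eq:symbol} one level at a time. After $r$ levels the remaining weight is at most $\frac1{4r^2}$. As $\theta$ is uniform, the sign is still undecided with probability $O(r^{-2})$, so a symbol takes expected time $O(1)$. Backup types have only one level.

\item \emph{Storage and precision.} Each coordinate has $O(k\lambda+k^3)$ cells, which gives the bound on the key. An increment can be sampled as the median of five uniform variables on $[-1,1]$. We store $\theta$, $g$ and $\psihat(g)$ to a sufficiently large multiple of $\lambda$ bits. Since $\theta$ is uniform, rounding changes no symbol of a colluder, except with negligible probability. Its effect on each $Y$ is far below the margin of $\Omega(1/k)$ left in all our comparisons.
\end{itemize}

\section{Optimal Time for Every Coalition Size}

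The bound $k$ must be chosen in advance, and the actual coalition may be much smaller. We show that the tracer can then ignore most of $y$, and that its running time cannot be improved further.

\subsection{Statement of Results}

\begin{theorem}\label{thm:size}
\emph{(Unknown Coalition Size)} For all $2\le k\le n$ and $\delta\in(0,\frac12)$, there is a binary code of length $O(k^2\lambda)$ with the following property. For every coalition $S$ of size at most $k$ and every $0$-admissible attack, the tracer outputs a member of $S$ with probability at least $1-\delta$, in expected time $O(|S|^2\lambda)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
\emph{(Lower Bound on Tracing Time)} Fix $\alpha\in(0,1)$. Let $n$ be sufficiently large, $3\le s\le n^{1-\alpha}$, and $\delta\le\frac14$. Consider a binary code of any length whose tracer has error probability at most $\delta$ against all $0$-admissible attacks by at most $s$ users. Then, for some coalition of size $s$ and some such attack, the tracer reads $\Omega(s^2\log\frac n\delta)$ symbols of $y$ in expectation.
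\end{theorem}

The proof of Theorem \ref{thm:lower} follows Tardos' lower bound on the length \cite{Tar08}. We add only the observation that it survives adaptive reading and a bound in expectation.

\subsection{Analysis}

\subsubsection{Proof of Theorem \ref{thm:size}}

Concatenate independent copies of the code of Theorem \ref{thm:main}, one for each coalition bound $k'=\min\{2^i,k\}$ with $1\le i\le\lceil\log_2k\rceil$. Each copy has error parameter $2^{-c'\lambda}$, for a large constant $c'$. The total length is $O(k^2\lambda)$. Give every copy tag tables with $2k$ entries, rather than $2k'$. This does not affect its running time, and Lemma \ref{lem:sound} then applies even to copies with $k'<|S|$.

Run the tracers in phases. In phase $i$, advance each copy with $k'\le2^i$ until it has halted or made $2^ik'\lambda$ steps in total. Stop when some copy outputs a user, or when all have halted. The first $i$ phases cost $O(4^i\lambda)$.

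Consider the copy with the least $k'\ge|S|$, so that $k'\le2|S|$. Conditioned on the other copies, it faces a $0$-admissible attack. Its running time $\Theta$ therefore satisfies $\EE[\Theta^2]=O((k'^2\lambda)^2)$. If it outputs a user, it does so by a phase with $2^i\le2\max\{k',\Theta/(k'\lambda)\}$. The total time is then
\[
O\Big(k'^2\lambda+\frac{\Theta^2}{k'^2\lambda}\Big),
\]
which has mean $O(|S|^2\lambda)$. This copy fails with probability at most $2^{-c'\lambda}$, and the total time is always $(k\lambda)^{O(1)}$, so failure contributes $O(1)$ to the mean. A union bound over the copies gives error probability at most $\delta$.\qed

\subsubsection{Proof of Theorem \ref{thm:lower}}

Let $S$ be a uniform set of $s$ users, and let $u$ be uniform in $S$. At a given coordinate, let $j$ and $j'$ count the symbols $+1$ in $S$ and in $S\setminus\{u\}$. Let $a_1$ be $\frac{j-1}{s-2}$ clipped to $[0,1]$, and let $a_0=\frac{j'}{s-1}$. For $\nu\in\{0,1\}$, let $\PP_\nu$ be the experiment in which each symbol of $y$ is independently $+1$ with probability $\sin^2(\pi a_\nu/2)$. These are $0$-admissible attacks, by $S$ when $\nu=1$ and by $S\setminus\{u\}$ when $\nu=0$.

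Since $j'\in\{j-1,j\}$, we have $|a_1-a_0|\le\frac1{s-1}$, and $a_1=a_0$ whenever $a_0\in\{0,1\}$. For other values of $a_0$, let $P_0$ and $P_1$ be the two probabilities of a given symbol. Then
\[
\sqrt{P_0}\ge\frac1{s-1},\qquad\big|\sqrt{P_1}-\sqrt{P_0}\big|\le\frac\pi{2(s-1)}.
\]
So the likelihood ratio of one symbol is $(1+\Delta)^2$, with $|\Delta|\le\frac\pi2$ and $\EE_0[\Delta^2]=O(s^{-2})$. It has mean one under $\PP_0$. For $p=\lceil2/\alpha\rceil$, Taylor's theorem shows that its $p$-th moment is $1+O(s^{-2})$.

Let $q$ be the expected number of symbols read under $\PP_1$, and stop the tracer without output if it tries to read more than $4q$. Condition on $S$, $u$, the key and the tracer's coins, and apply the moment bound to one new symbol at a time. The likelihood ratio of the transcript then has $p$-th moment $e^{O(q/s^2)}$ under $\PP_0$.

Let $E$ be the event that the output is $u$. By Markov's inequality, $\PP_1[E]\ge(\frac34-\delta)/s\ge\frac1{2s}$. Under $\PP_0$, given the coalition and the output, $u$ is uniform among the $n-s+1\ge n/2$ innocent users. Hence $\PP_0[E]\le2\delta/n$. H\"older's inequality gives
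\[
(2s)^{-p}\le e^{O(q/s^2)}\,(2\delta/n)^{p-1}.
\]
Using $s\le n^{1-\alpha}$ and $p\alpha\ge2$, we obtain $O(q/s^2)\ge\ln\frac n\delta-2p\ln2$. Thus $q=\Omega(s^2\log\frac n\delta)$, and some fixed $S$ attains at least this average.\qed

\section{Conclusion}

Fast binary splitting showed that optimally few group tests can be decoded in linear time. We have shown that a defective can still be found in linear expected time, from optimally few tests, when the defectives choose the outcomes. We do not know whether time $O(m)$ is possible in the worst case for $\delta=1/n$. It would also be interesting to attain the best leading constant in the length while keeping the tracing time linear.

\appendix
\section*{\Large Appendix}

\section{Proof of Lemma \ref{lem:screen} (Screening)}\label{app:screen}

\paragraph{Construction.} For $k<\lambda^{1/8}$, take $R=10c_0$, and let $K$ be the power of two in $[\sqrt\lambda,2\sqrt\lambda)$. The \emph{pilot score} of a cell $a$ is the average of $Y_0(a,t)$ over the pilot positions. For each cell, the key lists the coordinates that enter this score. At each level, the tracer computes all pilot scores, reads a cell of highest score in type $0$, and checks the result.

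\paragraph{Running time.} The $R$ readings cost $O(m)$. The total length of the lists is a sum of independent contributions from the coordinates, each at most $KR=O(m)$. Its mean is $O(KRm\log\lambda/\lambda)=O(m)$, so its second moment is $O(m^2)$.

\paragraph{Correctness.} Some level is injective on $S$, except with probability $(k^2/K)^R\le\lambda^{-5c_0/2}\le(k\lambda)^{-2c_0}$. Designate the cells of the colluders at the first such level. As $1/\sigma_u\le2R^3\le C_2$, the search types are separating. By Lemma \ref{lem:total}, except with negligible probability, some colluder has $\sigma_uW_u\ge1/(T^2C_2k)=3\gamma_0$.

Apply \eqref{eq:conc} to the pilot positions of each cell of this level, with $\gamma=\gamma_0/2$ and $\Lambda=\Omega(C)$. Except with probability $2K\lambda^{-\Omega(C)}$, every pilot score is within $\gamma_0/2$ of $\sigma_uW_u$ if the cell holds $u$, and of zero if it holds no colluder. A cell of highest score therefore holds a colluder with $\sigma_uW_u\ge2\gamma_0$. By Lemma \ref{lem:read}, reading it returns that colluder's label.\qed

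\section{Proof of Lemma \ref{lem:backup} (Backup)}\label{app:backup}

Here a polynomial running time is enough, so we combine Lemmas \ref{lem:total} and \ref{lem:conc} with a known method. Short pieces of a label are linked along an expander, as in Gilbert \emph{et al.}~\cite{GLPS14} and Larsen \emph{et al.}~\cite{LNNT16}.

Write $\vol$ for the sum of degrees and $e(\cdot,\cdot)$ for the number of edges between two sets. A vertex set $V$ in a graph is an \emph{$\epsilon'$-spectral cluster} if at most $\epsilon'\vol(V)$ edges leave it, and every $A\subseteq V$ satisfies
\[
e(A,V\setminus A)\ge\big(\rho(1-\rho)-\epsilon'\big)\vol(V),\qquad\text{where }\rho=\vol(A)/\vol(V).
\]
We use \cite[Thm.~1]{LNNT16}: \emph{given $\epsilon'\le1/2000000$ and a graph, one can find disjoint vertex sets in polynomial time such that, for each $\epsilon'$-spectral cluster $V$, one of these sets $U$ satisfies $\vol(V\setminus U)\le3\epsilon'\vol(V)$ and $\vol(U\setminus V)\le2250000\,\epsilon'\vol(V)$.}

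\paragraph{Construction.} Put $\epsilon=10^{-8}\epsilon_0$ and $\kappa=\lceil\log_2k\rceil$. Let $H$ be a $D$-regular graph on $[L]$ whose nontrivial eigenvalues are at most $\epsilon D$ in absolute value. Here $D$ is a constant, $L=\Theta(\lambda/\kappa)$, and $\kappa L\ge C_3\lambda$ for a large constant $C_3$. Such graphs can be constructed in polynomial time \cite{HLW06}.

Pad each label to $\kappa L$ bits and encode it. Cut the result into $L$ pieces of equal length $O(\kappa)$, padding it by at most a factor of two. For each $\ell\in[L]$, independently draw a pairwise independent hash function $h'_\ell$ into $2^{3\kappa+\lceil1/\epsilon\rceil}=O(k^3)$ cells. \emph{Backup type} $\ell$ has probability $\frac1{2L}$ and a single level, with weight one and hash function $h'_\ell$. The message of $u$ is the encoding of its $\ell$-th piece together with the values $h'_{\ell'}(u)$ for the neighbors $\ell'$ of $\ell$ in $H$. Its length is $B'=\Theta(\kappa)$.

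The backup reads every cell of every backup type, and forms a graph on these cells. Two cells are joined if their types are adjacent in $H$ and the decoded message of each names the other. All degrees are at most $D$. It then runs the clustering algorithm with $\epsilon'=4\epsilon$. For each returned set, it discards the vertices of degree at most $D/2$, and takes the piece of each type that has exactly one remaining vertex. It fills in the other pieces arbitrarily, decodes, and checks the result. All of this takes time polynomial in $k\lambda$, with an absolute exponent.

\paragraph{One colluder is read in most types.} Each $h'_\ell$ fails to be injective on $S$ with probability at most $2^{-\kappa-1/\epsilon}$. Hence the probability that $\epsilon L$ or more of them fail is at most $2^L2^{-(\kappa+1/\epsilon)\epsilon L}=2^{-\epsilon\kappa L}$, which is negligible. Otherwise the injective types are separating, since $X_u=\sign(\theta+G_u)$ in each of them.

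For each $u\in S$, apply Lemma \ref{lem:conc} to all positions of its cells in all injective types, with $\gamma=1/(2T^2k)$ and with fraction $\epsilon\epsilon_0$. Here $|\Ac|=\Theta(\lambda)$ and $N=m/(2LB')=\Omega(Ck^2)$, so $\Lambda=\Omega(C)$ and the total failure probability is negligible. By Lemma \ref{lem:total}, again outside a negligible event, some $u$ has $W_u\ge1/(T^2k)$. For this $u$, at most $\epsilon\epsilon_0LB'$ signs are wrong, so at most $\epsilon L$ injective types are decoded wrongly. Its message is therefore read correctly in a set $I$ of at least $(1-2\epsilon)L$ types. Let $V$ be the set of its cells in these types.

\paragraph{The set $V$ is a cluster.} The set $V$ induces a copy of $H[I]$. Each edge leaving $V$ corresponds to a distinct edge of $H$ leaving $I$, and there are at most $2\epsilon DL$ of those. In particular, $(1-4\epsilon)DL\le\vol(V)\le DL$, and at most $4\epsilon\vol(V)$ edges leave $V$. For $A\subseteq V$, the expander mixing lemma gives
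\[
e(A,V\setminus A)\ge\frac{D|A||V\setminus A|}L-\frac{\epsilon DL}2\ge\frac{\rho(1-\rho)\vol(V)^2}{DL}-\frac{\epsilon DL}2\ge\big(\rho(1-\rho)-2\epsilon\big)\vol(V).
\]
Thus $V$ is a $4\epsilon$-spectral cluster.

\paragraph{Recovering the label.} Some returned set $U$ has $\vol(V\setminus U)\le12\epsilon DL$ and $\vol(U\setminus V)\le9\cdot10^6\epsilon DL$. Among the vertices of degree above $D/2$, at most $24\epsilon L$ lie in $V\setminus U$, and at most $1.8\cdot10^7\epsilon L$ lie in $U\setminus V$. At most $4\epsilon L$ vertices of $V$ have degree at most $D/2$, since each accounts for at least $D/2$ edges of $H$ leaving $I$. Counting also the types outside $I$, all but $2\cdot10^7\epsilon L$ of the pieces taken from $U$ are those of $u$. The fraction of wrong symbols is at most $4\cdot10^7\epsilon<\epsilon_0$, so decoding returns the label of $u$.\qed

\end{document}
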